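# Second-Order Optimal Nonasymptotic Confidence Intervals for Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how short a nonasymptotic confidence interval for the sample average treatment effect can be when outcomes are bounded. Under complete randomization we give an explicit fixed-width interval that is valid for every sample size and propensity score. Its leading term has the Gaussian constant in place of Hoeffding's. Its second term is negative and involves a zero of the derivative of the Airy function. We show that both terms are optimal among all confidence intervals, up to a remainder of the order of the reciprocal effective sample size. The same analysis gives the minimax length over all designs to second order.

## 1 Introduction

In a randomized experiment, the assignment mechanism alone can justify inference on the sample average treatment effect $\psi$. Intervals based on the central limit theorem do so in the limit. A nonasymptotic interval $C_n$ must instead satisfy
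$$\mathbb P(\psi\in C_n)\ge 1-\alpha\quad\text{for every $n$ and every table of potential outcomes in }[0,1].$$

Let $p\le 1/2$ be the propensity score. Write $m=np(1-p)$ for the effective sample size and $z$ for the upper $\alpha/2$ standard normal quantile. The main theorem of Sandoval, Balakrishnan, Feller, Jordan and Waudby-Smith [14, Theorem 3.1] gives an interval of the optimal order under complete randomization. Freidling [5, Proposition 4.1] shortened it using Serfling's inequality. The two half-widths are
$$\sqrt{\frac{2\log(2/\alpha)}{np}}\quad(\text{for integer }1/p)\qquad\text{and}\qquad \sigma\sqrt{2\log(2/\alpha)},\quad\text{where }\sigma:=\frac{\sqrt{m+p}}{2m}.$$
Both exceed, by a constant factor, the worst-case half-width of the normal interval, which is about $z/(2\sqrt m)$.

One might expect the normal half-width to be the limit of what is possible. We show that a valid interval can be shorter, and we determine by how much. Let $-A$ be the largest zero of $\mathrm{Ai}'$, so that $A=1.01879\ldots$, and define
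$$\ell^*(n,p):=\frac{z}{2\sqrt m}-\frac{A\,z}{4^{1/3}\,m^{1/6}\,n^{2/3}}.\tag{1}$$
Theorem 3.1 gives an explicit nonasymptotic interval of half-width $\ell^*+O(1/m)$, uniformly in $p$. Theorem 4.2 shows that every valid interval, including randomized and variable-width ones, has worst-case expected half-width at least $\ell^*-O(1/m)$. Table 1 compares the widths.

| $n$ | $p$ | Sandoval et al. | Freidling | Theorem 3.1 | Worst-case normal |
|---|---|---|---|---|---|
| 100 | 1/2 | 0.384 | 0.274 | 0.230 | 0.197 |
| 1,000 | 1/2 | 0.1215 | 0.0860 | 0.0637 | 0.0620 |
| 10,000 | 1/2 | 0.03841 | 0.02716 | 0.01953 | 0.01960 |
| 10,000 | 1/10 | 0.0859 | 0.0453 | 0.0333 | 0.0327 |

*Table 1. Half-widths at $\alpha=0.05$. The last column is $z$ times the largest possible standard deviation of the difference in means. It carries no finite-sample guarantee.*

The Airy function was introduced to this subject by Sudijono, Dobriban and Tchetgen Tchetgen [16]. They showed that the minimax squared error over all designs is $n^{-1}-4^{1/3}An^{-4/3}+o(n^{-4/3})$, and they named minimax-length confidence intervals as a further problem. Corollary 4.3 solves that problem to second order. We borrow their ideas of an Airy shrinkage rule and an Airy prior. Their analysis concerns a convex loss and a balanced design, whereas we must control coverage for arbitrary bounded outcomes and every $p$.

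## 2 Preliminaries

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $y_i(0),y_i(1)\in[0,1]$. It receives an assignment $Z_i\in\{0,1\}$, and we observe $Y_i=y_i(Z_i)$. The estimand is $\psi=n^{-1}\sum_i\{y_i(1)-y_i(0)\}$. Put $n_1=\sum_iZ_i$ and $n_0=n-n_1$.

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Constants in $O(\cdot)$ depend only on $\alpha$.

### 2.1 Randomization procedures

**Definition 2.1.** A *design* is a law for $(Z_1,\dots,Z_n)$ that does not depend on the potential outcomes. *Complete randomization* treats a uniformly chosen set of $n_1=np$ units. *Bernoulli randomization* treats the units independently with probability $p$.

Under complete randomization we assume $1\le n_1\le n/2$, exchanging the arms if necessary. The Horvitz–Thompson estimator $\hat\psi$ is then the difference in means, and
$$W:=m(\hat\psi-\psi)=\sum_{i=1}^n(Z_i-p)x_i,\qquad x_i:=(1-p)y_i(1)+p\,y_i(0)\in[0,1].$$

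### 2.2 Concentration under complete randomization

For binary outcomes, a nonzero average effect is known to lower the largest possible variance [12, 16]. We need this effect at the level of the moment generating function, for all bounded outcomes.

**Proposition 2.2.** Let $\gamma(\theta):=\exp\{-(1-2p)|\theta|-\theta^2/4\}$. Under complete randomization, for every real $\theta$,
$$\log\mathbb E e^{\theta W}\le\frac{\theta^2m^2}{2}\Big(\sigma^2-\frac{\gamma(\theta)|\psi|}{n}\Big).$$

The next lemma converts such a bound into a Gaussian tail. For binomial variables it is due to Zubkov and Serov [19]. It serves here only as a tool, and we prove the form we need in Appendix C.

**Lemma 2.3.** Let $X$ be bounded and centered, with $\mathbb Ee^{wX}\ne0$ whenever $|\operatorname{Im}w|<\pi$. Let $\Lambda(t):=\sup_\theta\{\theta t-\log\mathbb Ee^{\theta X}\}$. Then
$$\mathbb P(X\ge t+1)\le\bar\Phi\big(\sqrt{2\Lambda(t)}\big)\qquad\text{for all }t>0.$$
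Under complete randomization, the hypothesis holds for $X=\pm W$.

### 2.3 The Airy shrinkage function

Let $g(x):=-\mathrm{Ai}'(x-A)/\mathrm{Ai}(x-A)$ for $x\ge0$, and extend $g$ to an odd function.

**Lemma 2.4.** The function $g$ is continuously differentiable and satisfies $g'=g^2-|x|+A$. On $(0,\infty)$,
$$0<g'\le A,\qquad -1\le g''<0,\qquad 2gg'\le1,\qquad g^2\le x.$$

Given $\eta>0$, set $b_0(y):=\eta\,g(\eta y/2)$ and $\delta:=\eta^3/2$. Lemma 2.4 then gives
$$2b_0'=b_0^2-\delta|y|+A\eta^2,\qquad 2|b_0|\,b_0'\le\delta,\qquad b_0^2\le\delta|y|.\tag{2}$$

## 3 Confidence Intervals with the Optimal Second-Order Width

The interval uses three constants, which depend only on $n$, $p$ and $\alpha$:
$$\theta_0:=\frac{4z+2}{\sqrt m},\qquad \eta:=\min\Big\{\Big(\frac{2\gamma(\theta_0)}{n\sigma}\Big)^{1/3},\ \frac{2}{z+3}\Big\},\qquad \mu:=A\eta^2-\frac{z+3}{4}\eta^3>0.$$
With this $\eta$, let $b:=b_0/\sqrt{1+4b_0^2}$, which is odd and increasing. Define the shrinkage estimator $\tilde\psi$ as the unique solution of
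$$\tilde\psi+\sigma\,b(\tilde\psi/\sigma)=\hat\psi.$$

**Theorem 3.1.** Let $1\le n_1\le n/2$ and $0<\alpha\le1/2$, and define
$$C_n^{\rm Airy}:=\big[\tilde\psi\pm\ell_n\big],\qquad \ell_n:=\frac{z\sigma}{\sqrt{1+\mu}}+\frac1m.$$
Under complete randomization, $\mathbb P(\psi\in C_n^{\rm Airy})\ge1-\alpha$ for all potential outcomes in $[0,1]$.

Since $\ell_n<z\sigma+1/m$, this interval is shorter than Freidling's whenever $(\sqrt{2\log(2/\alpha)}-z)\sqrt m\ge2$. At $\alpha=0.05$ this holds for all $m\ge7$. Both widths are nonrandom, so for smaller $m$ one may use whichever interval is shorter.

**Corollary 3.2.** Uniformly in $n$ and $p$, we have $\ell_n=\ell^*(n,p)+O(1/m)$.

The second term in (1) dominates the remainder when $np^5\to\infty$, and in particular for every fixed $p$. It amounts to raising the effective sample size from $m$ to about $m+A\{4p(1-p)m\}^{2/3}$.

Complete proofs are in Appendix A. The following outline explains where the Airy equation comes from.

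*Proof sketch for Theorem 3.1.* Work in units of $\sigma$, and let $\vartheta=\psi/\sigma$. By Proposition 2.2 and Lemma 2.3, the error of $\hat\psi$ has Gaussian tails with variance $1-\delta|\vartheta|$, once $1/m$ has been added to the half-width. Thus every $\vartheta\neq0$ has coverage to spare.

Shrinkage moves the acceptance region at $\vartheta$ off center by about $b$ and stretches it by about $1+b'$. To second order, a half-width $h$ therefore suffices if
$$h^2(1+2b')\ge z^2(1-\delta|\vartheta|+b^2).$$
By (2), the choice $h^2\approx z^2/(1+A\eta^2)$ meets this requirement at all $\vartheta$ at once. ∎

The fixed-width intervals of [5, 14] are centered at unbiased estimators. Moving the center away from $\hat\psi$ is necessary. If all effects vanish and $\lfloor n/2\rfloor$ outcomes equal one and the rest zero, then $W$ is a centered hypergeometric variable with variance $m/4+O(1)$. The Berry–Esseen theorem then forces any valid fixed-width interval centered at $\hat\psi$ to have half-width at least $z/(2\sqrt m)-O(1/m)$.

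**Remark 3.3 (Bernoulli randomization).** Condition on $n_1$, apply Theorem 3.1, and intersect the result with $[-1,1]$. Report $[-1,1]$ if an arm is empty. This interval is valid, and its expected half-width is at most $\ell^*(n,p)+O(1/m)$.

## 4 Information-Theoretic Lower Bounds

The lower bounds of [14] identify the rate $1/\sqrt{np}$ up to constants. We now show that both terms of (1) are sharp.

**Definition 4.1 (Minimax half-width).** For a design $\mathcal D$, let
$$\mathfrak L(\mathcal D):=\inf_C\ \sup_{y}\ \tfrac12\,\mathbb E|C|.$$
The supremum runs over all potential outcomes in $[0,1]$. The infimum runs over all intervals, possibly randomized, that cover $\psi$ with probability at least $1-\alpha$ for all such outcomes.

**Theorem 4.2.** Let $0<p\le1/2$ and $m=np(1-p)$. If the design $\mathcal D$ satisfies $\mathbb E|n_1-np|\le\sqrt m$, then
$$\mathfrak L(\mathcal D)\ge\ell^*(n,p)-O(1/m).$$
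When $p=1/2$, the bound holds for every design.

The proof, in Appendix B, uses only binary outcomes. The condition on $n_1$ holds for Bernoulli randomization and for every design that treats exactly $np$ units. Combining the theorem with Section 3 gives the following.

**Corollary 4.3.** Let $\alpha\le1/2$. For complete and for Bernoulli randomization, $\mathfrak L(\mathcal D)=\ell^*(n,p)+O(1/m)$ uniformly in $p$. Moreover,
$$\inf_{\mathcal D}\mathfrak L(\mathcal D)=\frac{z}{\sqrt n}-\frac{A\,z}{2^{1/3}\,n^{5/6}}+O(1/n).$$
Complete randomization with $n_1=\lfloor n/2\rfloor$ and the interval $C_n^{\rm Airy}$ attain this expansion.

**Remark 4.4 (The superpopulation setting).** Theorem 3.1 of [14] also covers the population effect $\mathbb E[Y(1)-Y(0)]$ when the units are i.i.d. For that estimand, under complete randomization, the interval $[\hat\psi\pm(z\sigma+1/m)]$ is valid. No valid interval has worst-case expected half-width below $z/(2\sqrt m)-O(1/m)$. The Airy term therefore measures how much easier the design-based problem is.

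## 5 Discussion

We have determined the minimax width of a nonasymptotic interval for the sample average treatment effect up to $O(1/m)$, and attained it with an explicit interval. At the sample sizes in Table 1, most of the numerical gain comes from the Gaussian leading constant. The second-order gain is modest, but Theorem 4.2 shows that no further gain of that order is available.

Finite-sample intervals of first-order Gaussian width are known for a bounded mean [1, 10, 13]. The link between second-order minimaxity and eigenvalue problems goes back to Levit [9] and Bickel [2]. Shrinking the center of a fixed-width interval is familiar from the bounded normal mean [18]. Hull [8] obtained a reduction for squared error equivalent to that of [16].

Two questions remain open here. We have not identified the term of order $1/m$, which is needed to describe the second order when $p\lesssim n^{-1/5}$. Our optimality is also a worst-case statement, so variance-adaptive intervals such as those in [5, 14] can be shorter when outcomes vary little. A second-order theory for adaptive intervals would be of interest.

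## A Proofs of confidence intervals

### A.1 Proof of Proposition 2.2

**Step 1: Serfling's bound [15].** Draw the treated units one at a time. Given the earlier draws, the conditional mean of $W$ is affine in the $j$th value drawn, with slope $n_0/(n-j)$. Moreover,
$$\sum_{j=1}^{n_1}\frac{n_0^2}{(n-j)^2}\le n_0(n_0+1)\sum_{i=n_0}^{n-1}\frac1{i(i+1)}=m+p.$$
Hoeffding's lemma [7] therefore gives $\log\mathbb Ee^{\theta W}\le\theta^2(m+p)/8=\theta^2m^2\sigma^2/2$.

**Step 2: Reducing to binary values.** Fix $\theta\ne0$ and let $V(x):=(e^{\theta(1-p)x},e^{-\theta px})$. The ratio of its coordinates is monotone in $x$. Hence, for $x\in[0,1]$, we can write $V(x)=c_0V(0)+c_1V(1)$ with $c_0,c_1\ge0$.

Let $r:=(e^{\theta p}-1)/(e^\theta-1)\in(0,1)$. Both $V(0)$ and $V(1)$ have inner product one with $(r,1-r)$, so
$$c_0+c_1=G(x):=e^{-\theta px}(1-r+re^{\theta x}).$$
The quantity $\mathbb E\prod_ie^{\theta(Z_i-p)x_i}$ is linear in each $V(x_i)$. It is thus $\prod_iG(x_i)$ times a convex combination of its values at binary vectors. By Step 1,
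$$\log\mathbb Ee^{\theta W}\le\theta^2m^2\sigma^2/2+\sum_i\log G(x_i).$$

**Step 3: Bounding the gain.** Let $\rho(x):=re^{\theta x}/(1-r+re^{\theta x})$. Then $(\log G)'=\theta(\rho-p)$ and $(\log G)''=\theta^2\rho(1-\rho)$. Since $G(0)=G(1)=1$, we have $\rho=p$ somewhere in $[0,1]$. So the log-odds of $\rho$ stays within $|\theta|$ of the log-odds of $p$.

As a function of the log-odds, $\log\{\rho(1-\rho)\}$ has derivative $1-2\rho$ and second derivative at least $-1/2$. Therefore $\rho(1-\rho)\ge p(1-p)\gamma(\theta)$, and
$$\log G(x)\le-\tfrac12\theta^2\gamma(\theta)\,p(1-p)\,x(1-x).$$
Finally, expanding the product gives
$$x_i(1-x_i)\ge p(1-p)\big[y_i(1)(1-y_i(0))+y_i(0)(1-y_i(1))\big]\ge p(1-p)\,|y_i(1)-y_i(0)|.$$
Sum over $i$ and use $np^2(1-p)^2=m^2/n$. ∎

### A.2 Proof of Theorem 3.1

Replacing every outcome $y$ by $1-y$ changes the signs of $\psi$, $\hat\psi$ and $\tilde\psi$. We may thus assume $\vartheta:=\psi/\sigma\ge0$. Put $h:=z/\sqrt{1+\mu}$ and
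$$H:=h+\frac{b(\vartheta+h)-b(\vartheta-h)}2,\qquad B:=\frac{b(\vartheta+h)+b(\vartheta-h)}2.$$
Since $b$ is increasing, noncoverage implies
$$W>m\sigma(H+B)+1\qquad\text{or}\qquad -W>m\sigma(H-B)+1.\tag{3}$$

**Step 1: A differential inequality for $b$.** We have $|b|<1/2$ and $b_0^2=b^2/(1-4b^2)\ge b^2+4b^4$. Using $1-u^{3/2}\le\frac32(1-u)$ and (2),
$$2b_0'-2b'=2b_0'\big\{1-(1+4b_0^2)^{-3/2}\big\}\le\frac{6\delta|b_0|}{1+4b_0^2}\le\frac{3\delta}2.$$
Hence
$$2b'(y)\ge A\eta^2-\tfrac32\delta-\delta|y|+b(y)^2+4b(y)^4.\tag{4}$$

**Step 2: Averaging over the acceptance region.** Let $\langle\cdot\rangle$ denote the average over $[\vartheta-h,\vartheta+h]$. The function $b'$ is even and nonincreasing in $|y|$. So $t\mapsto b(\vartheta+t)+b(\vartheta-t)$ is nonnegative and nonincreasing on $[0,\infty)$, which gives $0\le B\le\langle b\rangle\le b(\vartheta)$. In particular, by (2),
$$D:=B^2+4B^4-\delta\vartheta\le b_0(\vartheta)^2-\delta\vartheta\le0.$$
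Average (4), using Jensen's inequality and $\langle|y|\rangle\le\vartheta+z/2$. Since $\mu=A\eta^2-(z+3)\delta/2$, we get $2\langle b'\rangle\ge\mu+D$. As $H=h(1+\langle b'\rangle)$ and $D\le0$,
$$H^2\ge z^2\,\frac{1+\mu+D}{1+\mu}\ge z^2(1+D).\tag{5}$$

Now put $s^2:=\max\{1/2,\,1-\delta\vartheta\}$, $\beta:=B/s$ and $H_0:=zs\,e^{\beta^2/2}$. Note that $\beta^2\le1/2$. We claim that $H\ge H_0$.

- If $s^2=1-\delta\vartheta$, then $H_0^2/z^2\le s^2(1+\beta^2+\beta^4)\le1+D$, and (5) applies.
- If $s^2=1/2$, then $H_0^2\le z^2e^{1/2}/2<6z^2/7$. The expression for $\mu$ increases in $\eta$ on $[0,2/(z+3)]$, and $z>0.67$. Thus $\mu\le(4A-2)/(z+3)^2<1/6$, and $H^2\ge h^2>6z^2/7$.

**Step 3: Bounding the two tails.** Let $c(\beta):=ze^{\beta^2/2}$. For $\beta\ge0$, the derivative of $\bar\Phi(c(\beta)+\beta)+\bar\Phi(c(\beta)-\beta)$ has the sign of $\tanh(c\beta)-c'$. This is nonpositive because $c'=c\beta$. With $T_\pm:=H_0\pm B$, it follows that
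$$\bar\Phi(T_+/s)+\bar\Phi(T_-/s)\le2\bar\Phi(z)=\alpha.\tag{6}$$
Since $\alpha\le1/2$, both $T_\pm$ are positive. Also $T_\pm/s^2\le\sqrt2e^{1/4}z+1\le2z+1$.

Let $\theta_\pm:=T_\pm/(s^2m\sigma)$. As $m\sigma\ge\sqrt m/2$, we have $\theta_\pm\le\theta_0$. As $\delta\le\gamma(\theta_0)/(n\sigma)$, Proposition 2.2 gives
$$\log\mathbb Ee^{\pm\theta_\pm W}\le(\theta_\pm m\sigma s)^2/2.$$
Hence the rate function of $\pm W$ at $m\sigma T_\pm$ is at least $T_\pm^2/(2s^2)$. By Lemma 2.3,
$$\mathbb P(\pm W\ge m\sigma T_\pm+1)\le\bar\Phi(T_\pm/s).$$
Together with (3), (6) and $H\ge H_0$, this proves the theorem. ∎

### A.3 Proofs of Corollary 3.2 and Remark 3.3

Both claims are trivial for bounded $m$, so let $m$ be large. Put $\eta_*:=(4\sqrt m/n)^{1/3}$. Since $n\ge4m$, we have $\eta_*\le m^{-1/6}$. In this notation,
$$\ell^*=\frac z{2\sqrt m}\Big(1-\frac{A\eta_*^2}2\Big).\tag{7}$$
We have $2\sqrt m\,\sigma=1+O(1/m)$ and $\gamma(\theta_0)=1+O(m^{-1/2})$. Therefore $\eta=\eta_*(1+O(m^{-1/2}))$, $\mu=A\eta_*^2+O(m^{-1/2})$ and $\mu^2=O(m^{-2/3})$. The corollary follows.

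Under Bernoulli randomization, $|n_1n_0/n-m|\le|n_1-np|$. When $|n_1-np|\le m/2$, the corollary bounds the half-width by $\ell^*(n,p)+O(1/m+|n_1-np|m^{-3/2})$. The complementary event has probability at most $4/m$, and there the half-width is at most one. Taking expectations proves the remark. ∎

## B Proofs of lower bounds

### B.1 Proof of Theorem 4.2

We use three standard facts. Let $S$ be a sum of independent Bernoulli variables with variance $v>0$. Let $N$ be normal with the same mean and variance, and let $U$ be an independent uniform variable on $(-1/2,1/2)$.

- **(F1)** The total variation distance between $S+U$ and $N$ is $O(v^{-1/2})$. This follows from the discretized normal approximation in [3, Chapter 7].
- **(F2)** There is a coupling with $\mathbb E|S-N|=O(1)$ [3, Chapter 4].
- **(F3)** Every hypergeometric law is the law of a sum of independent Bernoulli variables [17].

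We may assume that $m$ is large, and we write $\varepsilon:=m^{-1/2}$. The proof builds a prior, replaces the experiment by a Gaussian one, approximates the posterior, and evaluates a Bayes risk.

**Step 1: Constructing the prior.** In this proof take $\eta:=\max\{\eta_*,m^{-1/4}\}$, so that $\eta^3\le\varepsilon\le\eta^2$. Define $b_0$ and $\delta$ from this $\eta$ as in Section 2.3. Draw $\vartheta$ with density $w(\vartheta)\propto\mathrm{Ai}(\eta|\vartheta|/2-A)^2$.

Then $(\log w)'=-b_0$, so integration by parts gives $\mathbb Eb_0'(\vartheta)=\mathbb Eb_0(\vartheta)^2$. By (2),
$$\mathbb E\big[b_0'(\vartheta)+\delta|\vartheta|\big]=A\eta^2\le A\eta_*^2+A\varepsilon.\tag{8}$$
Let $t:=\vartheta/(2\sqrt m)$. The variable $\eta\vartheta$ has a fixed law with all moments finite. Hence $\mathbb Et^2=O(\varepsilon)$ and $\mathbb P(|t|>m^{-1/8})=O(\varepsilon)$.

When $|t|\le m^{-1/8}$, choose $k:=\lfloor n|t|\rfloor$ units uniformly at random. Give them the outcomes $(y_i(1),y_i(0))=(1,0)$ if $t>0$, and $(0,1)$ if $t<0$. Every other unit receives a common value $y_i(1)=y_i(0)$, so that $\psi=\operatorname{sign}(t)k/n$ and $|\psi-t|\le1/n$. These common values are independent Bernoulli variables with mean
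$$q:=\frac12+\frac{(1/2-p)\psi}{1-|\psi|}.$$
The two potential outcomes of a unit then have means $\frac12+(1-p)\psi$ and $\frac12-p\psi$. When $|t|>m^{-1/8}$, draw the population as for $t=0$.

**Step 2: Passing to a Gaussian experiment.** Condition on the assignment vector. Put $\Delta:=|n_1-np|/m$, and suppose $\Delta\le1/2$, so that $n_1,n_0\ge m/2$.

By exchangeability, the numbers $S_1,S_0$ of observed ones in the two arms are sufficient for $\vartheta$. Add independent uniform variables on $(-1/2,1/2)$ to them, which loses no information, and set
$$X:=\Big(\frac{2S_1-n_1}{\sqrt{n_1}},\frac{2S_0-n_0}{\sqrt{n_0}}\Big),\quad a:=\frac{\big((1-p)\sqrt{n_1},\,-p\sqrt{n_0}\big)}{\sqrt m},\quad u:=\frac{(\sqrt{n_1},\,-\sqrt{n_0})}{\sqrt n}.$$
Direct computation gives
$$\big||a|^2-1\big|\le\Delta,\qquad(a\cdot u)^2=\frac{4m}n\,(1+O(\Delta)).\tag{9}$$
We claim that, for $|t|\le m^{-1/8}$, the law of $X$ given $\vartheta$ is within $O(\varepsilon+t^2)$ of $N(\vartheta a,\,I-|t|uu^\top)$ in total variation.

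Let $J$ be the number of chosen units that are treated. It is hypergeometric, with mean $n_1|\psi|$ and variance
$$|\psi|(1-|\psi|)\,\frac{n_1n_0}{n-1}\le\min(n_1,n_0).$$
Given $J$, the two counts are independent shifted binomials with $n_1-J$ and $n_0-k+J$ trials. By Chebyshev's inequality, these numbers exceed $n_1/2$ and $n_0/2$ except with probability $O(1/m)$. We make three replacements, each costing $O(\varepsilon)$ in total variation.

1. Replace the smoothed binomials by normal variables with the same means and variances, using (F1).
2. Replace $J$ by $\mathbb EJ$ in the variances. This costs $O(\mathbb E|J-\mathbb EJ|/\min(n_1,n_0))$.
3. Replace $J$ in the means by a normal variable with the same mean and variance. The means are affine in $J$, and a unit change in $J$ costs $O(\varepsilon)$, so (F2) and (F3) apply.

The resulting vector is Gaussian with mean $2\sqrt m\,\psi a=\vartheta a+O(\varepsilon)$. The binomial part contributes $4q(1-q)(1-|\psi|)I$ to its covariance.

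The conditional mean of $(S_1,S_0)$ has slope $\pm(1/2,1/2)+O(|t|)$ in $J$. So $J$ contributes $|t|vv^\top+O(\varepsilon+t^2)$ to the covariance, where $v:=(\sqrt{n_0},\sqrt{n_1})/\sqrt n$. Since $uu^\top+vv^\top=I$, the total is $I-|t|uu^\top+O(\varepsilon+t^2)$. This proves the claim.

Let $\tau(\vartheta):=\min\{|t|,m^{-1/8}\}$. After averaging over the prior, the joint law of $(\vartheta,X)$ is within $O(\varepsilon)$ of the model
$$\vartheta\sim w,\qquad X\mid\vartheta\sim N\big(\vartheta a,\ I-\tau(\vartheta)uu^\top\big).\tag{10}$$

**Step 3: Approximating the posterior.** Work in model (10), and write $X=xa+V$ with $V\perp a$. Given $\vartheta$, the variable $x-\vartheta$ is centered normal with variance at most $2$. The vector $V$ is centered normal on a line, with variance at most $1$.

Put $\bar\tau:=\tau/(1-\tau)$. Up to a constant, the posterior log-density of $y=\vartheta-x$ is
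$$\log w(x+y)-\tfrac12|a|^2y^2-\tfrac12\bar\tau(x+y)\,(u\cdot V-y\,u\cdot a)^2-\tfrac12\log\{1-\tau(x+y)\}.$$
Replace the first term by its second-order Taylor polynomial at $x$, and freeze $\tau$ and $\bar\tau$ at $x$. This gives a normal law $\mathcal N$ with precision
$$P:=|a|^2+\bar\tau(x)(a\cdot u)^2+b_0'(x)\in[1/2,2].$$
The functions $b_0'$, $\tau$ and $\bar\tau$ are $\varepsilon$-Lipschitz and of size $O(m^{-1/8})$. The discarded remainder $R(y)$ therefore satisfies both
$$|R|=O\big(\varepsilon(1+|y|+|V|)^3\big)\qquad\text{and}\qquad|R|=O\big(m^{-1/8}(1+y^2+|V|^2)\big).$$
If $|b_0(x)|\le1$, the mean of $\mathcal N$ is $O(1+|V|)$. The total variation distance from the posterior to $\mathcal N$ is then at most
$$\int|e^R-1|\,d\mathcal N\le\int|R|e^{|R|}\,d\mathcal N=O\big(\varepsilon e^{|V|^2/4}\big).$$
We have $\mathbb Ee^{|V|^2/4}\le\sqrt2$. By (2), $\mathbb P(|b_0(x)|>1)\le\delta^2\,\mathbb Ex^2=O(\eta^4)$. Thus the expected distance is $O(\varepsilon)$.

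Next, $(4m/n)\,\tau(\vartheta)\le\eta_*^3|\vartheta|/2\le\delta|\vartheta|$, and $\mathbb E\tau(x)^2=O(\varepsilon)$. Combining these with (8), (9) and the Lipschitz bounds gives
$$\mathbb E(P-1)\le A\eta_*^2+O(\varepsilon+\Delta),\qquad\mathbb E(P-1)^2=O(\varepsilon+\Delta).\tag{11}$$

**Step 4: Evaluating the Bayes risk.** Charge an interval $\mathcal I$ the loss
$$\min\{1,\varphi(z)|\mathcal I|\}+\mathbf 1\{\vartheta\notin\mathcal I\}\in[0,2].$$
Under a normal posterior with precision $P\in[1/2,2]$, the expected loss is at least
$$\inf_{c\ge0}\big\{2\varphi(z)cP^{-1/2}+2\bar\Phi(c)\big\}\ge\alpha+2z\varphi(z)-z\varphi(z)(P-1)-O\big((P-1)^2\big).$$
Near $P=1$ this is Taylor's theorem, since the minimizer is $\sqrt{z^2+\log P}$. Away from $P=1$ it holds because the infimum is nonnegative.

The loss is bounded, so Steps 2 and 3 apply. With (11), they show that the Bayes risk given the assignment is at least
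$$\alpha+2z\varphi(z)\big(1-A\eta_*^2/2\big)-O(\varepsilon+\Delta).\tag{12}$$
After enlarging the constant, this also holds trivially when $\Delta>1/2$. By hypothesis, $\mathbb E\Delta\le\varepsilon$.

Let $C$ be any valid interval. Widen it by $1/n$ on each side and multiply it by $2\sqrt m$. The resulting interval has Bayes risk at most $\alpha+2\sqrt m\,\varphi(z)\sup_y\mathbb E|C|+O(\varepsilon)$. Comparing this with (12) and (7) proves the first assertion.

Finally, let $p=1/2$, so that $q=1/2$. As in [16], consider the bits $Z_iY_i+(1-Z_i)(1-Y_i)$. They equal $\mathbf 1\{t>0\}$ on the chosen units and are independent fair coins elsewhere, whatever the assignment. The conditional Bayes risk is therefore the same for all assignments. Evaluating (12) at $n_1=\lfloor n/2\rfloor$ proves the second assertion. ∎

### B.2 Proof of Remark 4.4

Given the assignment, $m\hat\psi$ is a sum of $n_1$ independent terms of range at most $1-p$ and $n_0$ of range at most $p$. For $|\operatorname{Im}w|<\pi$, the moment generating function of each term is an average of points in an open half-plane whose boundary passes through zero. It therefore does not vanish. Hoeffding's lemma bounds the centered cumulant generating function of the sum by $m\theta^2/8$. Lemma 2.3 now gives validity.

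For the lower bound, let $Y(1)$ and $Y(0)$ be Bernoulli with means $\frac12+(1-p)t$ and $\frac12-pt$. Repeat Appendix B.1 with $\eta=m^{-1/4}$. By (F1), model (10) applies with $\tau\equiv0$. Hence $P-1=b_0'(x)=O(\varepsilon)$, and Step 4 gives the claim. ∎

## C Auxiliary results

### C.1 Proof of Lemma 2.4

The differential equation follows from $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. Standard properties of $\mathrm{Ai}$ give $g(0)=0$, $g>0$ on $(0,\infty)$, and $g(x)\sim\sqrt x$ as $x\to\infty$. On $(0,\infty)$ we have $g''=2gg'-1$ and $g'''=2g'^2+2gg''$.

If $g'\le0$ at some point, then $g''\le-1$ from there on, and $g$ becomes negative. Hence $g'>0$. If $g''\ge0$ at some point, then $g''>0$ afterwards, and $g$ grows at least linearly. Hence $g''<0$. The remaining claims follow from $g'\le g'(0)=A$ and the formulas for $g'$ and $g''$. ∎

### C.2 Proof of Lemma 2.3

Notation introduced in this subsection is local to it.

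We first check the hypothesis for $W$. Up to a nonzero factor, $\mathbb Ee^{wW}$ is the $n_0$th derivative at $\xi=0$ of $\prod_i(\xi+e^{wx_i})$. For $|\operatorname{Im}w|<\pi$, the roots of this polynomial lie in an open half-plane that excludes zero. By the Gauss–Lucas theorem, so do the roots of that derivative.

Now consider a general $X$. We may assume $t<\operatorname{ess\,sup}X$. Tilt the law of $X$ by $e^{\theta X}$, with $\theta>0$ chosen to make the mean equal to $t$. Let $V$ have the tilted law of $X-t$, and let $v$ be its variance. Then $M(w):=\mathbb Ee^{wV}$ has no zeros in the same strip.

Put $K:=\log M$ and $r:=\sqrt{2\Lambda(t)}$. We have $r^2/2=K(-\theta)$ and
$$\mathbb P(X\ge t+1)=e^{-r^2/2}I,\qquad I:=\mathbb E\big[e^{-\theta V}\mathbf 1\{V\ge1\}\big].$$
It suffices to prove
$$\pi I\le\int_0^\infty e^{-y}\arctan\frac{\sqrt{2y}}r\,dy,\tag{13}$$
because the right side equals $\int_0^\infty e^{-x^2/2}\,r(r^2+x^2)^{-1}dx=\pi e^{r^2/2}\bar\Phi(r)$.

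**Step 1: Using the zero-free strip.** We begin with a reflection argument of the kind used in [4, 11]. Fix $0<c<\pi$. The function $\log|M(w-2ic)|-\log|M(w)|$ is subharmonic on the strip $0\le\operatorname{Im}w\le c$ and nonpositive on both edges.

This function is bounded above by a multiple of $1+|w|$. Indeed, $\log|M|$ has such an upper bound everywhere and is nonnegative on the real axis. Harnack's inequality on discs of radius $\pi$ with real centers then bounds it below on the strip. By the Phragmén–Lindelöf principle, the function is nonpositive throughout. Taking $c=(s+s')/2$, and using continuity for the endpoints, we get
$$|M(x+is')|\le|M(x+is)|\qquad(x\in\mathbb R,\ 0\le s\le s'\le2\pi-s).\tag{14}$$

In particular, $\operatorname{Im}K'\ge0$ for $0<\operatorname{Im}w<\pi$. So $K'(\log\zeta)$ is a Pick function that is real on $(0,\infty)$. Nevanlinna's representation, with $K'(0)=0$ and $K''(0)=v$, gives a probability measure $\rho$ on $[0,1]$ such that
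$$K'(w)=v\int\frac{e^w-1}{1+u(e^w-1)}\,\rho(du).$$
On the negative real axis this yields $r^2\le2v(e^\theta-1-\theta)$.

On the imaginary axis, write $K(is)=-a(s)+ib(s)$ for $0\le s<\pi$. Then $a'=q\sin s$ and $|b'|\le q(1-\cos s)$, where
$$q(s):=v\int\frac{\rho(du)}{1-2u(1-u)(1-\cos s)}$$
is nondecreasing and at least $v$. With $d:=2\sin(s/2)$, we obtain
$$2a\ge vd^2,\qquad|b|\le a'\cdot(s/\sin s-1).\tag{15}$$

**Step 2: Smoothing the indicator.** We use the majorant of Graham and Vaaler [6]. The function $B(w):=w/(1-e^{-w})$ is increasing on $\mathbb R$. Set $\Delta(\zeta):=B(\theta+\zeta)-B(\theta)$ and
$$T(\zeta):=\frac1{1-e^{-\theta-\zeta}}+\frac{i\Delta(\zeta)}{2\pi},\qquad F(x):=\frac1\pi\operatorname{Im}\int_0^{2\pi i}T(\zeta)e^{\zeta x}\,d\zeta.$$
For real $y$, $T(y+2\pi i)=i\Delta(y)/(2\pi)$. The only pole of $T$ in $0\le\operatorname{Im}\zeta\le2\pi$ is at $-\theta$, with residue one. Push the contour to the right for $x<0$ and to the left for $x>0$. This gives
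$$F(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty\Delta(y)e^{xy}dy\quad(x<0),\qquad F(x)=e^{-\theta x}-\frac{\sin^2\pi x}{\pi^2}\int_{-\infty}^0\Delta(y)e^{xy}dy\quad(x>0).$$
As $F$ is continuous, $F(x)\ge e^{-\theta x}\mathbf 1\{x\ge0\}$ for all $x$. Hence $I\le e^{-\theta}\,\mathbb EF(V-1)$.

Put $\lambda:=e^\theta-1$. Then $e^{-\theta-is}T(is)=h(1-\epsilon)$, where
$$h(s):=\frac1{e^{\theta+is}-1},\qquad\epsilon(s):=\frac{s-(\theta/\lambda)\,d\,e^{-is/2}}{2\pi}.$$
The modulus of $h(1-\epsilon)$ at $2\pi-s$ equals that of $h\epsilon$ at $s$. Folding the integral at $\pi$ and using (14),
$$\pi I\le\int_0^\pi e^{-a}\,\Gamma\,ds,\qquad\Gamma:=\operatorname{Re}\{e^{ib}h(1-\epsilon)\}+|h\epsilon|.\tag{16}$$

To bound $\Gamma$, write $2\pi h\epsilon=e^{-\theta-is}D$ with $D:=-i\Delta(is)$. Direct calculation gives
$$\operatorname{Re}D=\frac s2+\frac{s\sinh\theta-\theta\sin s}{2(\cosh\theta-\cos s)}\ge\frac s2,\qquad\operatorname{Im}D=\frac{1-\cos s}2\cdot\frac{\theta\coth(\theta/2)-s\cot(s/2)}{\cosh\theta-\cos s}.$$
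The last fraction lies in $[0,1]$, because
$$1+\cos s\le s\cot(s/2)\le2\le\theta\coth(\theta/2)\le1+\cosh\theta.$$
So $0\le\arg D\le s/2$, and $|\arg(h\epsilon)|\le s$.

Let $s_0:=2\pi/3$. For $s\le s_0$ we have $|\epsilon|\le s/(2\pi)$ and $|1-\epsilon|\le1$. Therefore
$$\Gamma\le\operatorname{Re}h+|h|\,\frac{s(1-\cos s)}{2\pi}+|h|\,|b|\qquad(s\le s_0).\tag{17}$$
For $s_0\le s\le\pi$, the point $\epsilon$ lies in the rectangle $[\frac16,\frac12]+i[0,\frac13]$. Checking its corners shows $|\epsilon|+|1-\epsilon|\le1.3$. Since $|h|$ is decreasing, $\Gamma\le1.3\,|h(s_0)|$ on this range.

**Step 3: Comparing two angles.** Let $k:=e^{\theta/3}$ and $Q:=1/|h|=\sqrt{\lambda^2+e^\theta d^2}$. The ratio $\omega:=d/Q$ is nondecreasing on $[0,\pi]$. Define
$$\beta(s):=\arg(\lambda/k+id),\qquad\chi(s):=\arg(e^\theta-e^{-is})=\int_0^s\operatorname{Re}h.$$
Comparing Taylor coefficients in $\theta$ gives $2(e^\theta-1-\theta)\le(\lambda/k)^2$. By Step 1,
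$$\beta(s)\le\arctan\big(\sqrt{2a(s)}/r\big).\tag{18}$$
We claim that
$$\beta-\chi\ge\omega s/2\qquad\text{on }[0,\pi].\tag{19}$$

Let $R:=|\lambda+id|$. Follow the path $\zeta(x):=\lambda+ide^{-ix}$ for $0\le x\le s/2$, which runs from $\lambda+id$ to $e^\theta-e^{-is}$. Along it, $R\le|\zeta|\le Q$ and $|\zeta|^2=(d+\lambda\sin x)^2+\lambda^2\cos^2x$. Hence
$$-(\arg\zeta)'=\frac{d(d+\lambda\sin x)}{|\zeta|^2}\ge\omega\Big(1-\frac{\lambda^2\cos x}{R(R+d)}\Big).$$
Integrating,
$$\arg(\lambda+id)-\chi\ge\omega\Big(\frac s2-\frac{\lambda^2d}{2R(R+d)}\Big).$$
Bounding an angle below by its sine, and using $k\,|\lambda/k+id|\le Q$, we also have
$$\beta-\arg(\lambda+id)\ge\frac{\omega\lambda(k-1)}R=\frac{\omega\lambda^2}{R(k^2+k+1)}.$$
So (19) holds if $k^2+k+1\le2+2R/d$. Now $2R/d\ge\sqrt{4+\lambda^2}\ge(8+3\lambda)/5=1+\frac35k^3$. The AM–GM inequality gives $k^2\le\frac49k^3+\frac34$ and $k\le\frac4{27}k^3+1$. These bounds prove the claim.

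**Step 4: Integrating.** Define $N$ and $L$ on $[0,\pi]$, with $N(0)=0$, as follows.

- On $[0,s_0]$, let $N':=\operatorname{Re}h+|h|\,s(1-\cos s)/(2\pi)$ and $L:=|h|\,(s/\sin s-1)$.
- On $(s_0,\pi]$, let $N':=1.3\,|h(s_0)|$ and $L:=0$.

By (15), (17) and the bound that follows (17), $\Gamma\le N'+a'L$.

For $s\le s_0$, monotonicity of $\omega$ gives $N+L\le\chi+\omega\,(f_1+f_2)$, where
$$f_1(s):=\int_0^s\frac{x\sin(x/2)}{2\pi}\,dx,\qquad f_2(s):=\frac{s/\sin s-1}{2\sin(s/2)}.$$
Both $f_1(s)/s$ and $f_2(s)/s$ are increasing, the latter because $s/\sin s$ has nonnegative Taylor coefficients. At the endpoint,
$$f_1(s_0)=\frac{\sqrt3}\pi-\frac13<0.219,\qquad f_2(s_0)=\frac{4\pi}9-\frac1{\sqrt3}<0.82.$$
Their sum is less than $s_0/2$, so (19) gives $N+L\le\beta$ on $[0,s_0]$. For $s>s_0$,
$$N(s)\le\chi(s_0)+\omega(s_0)\Big(0.219+\frac{1.3\pi}{3\sqrt3}\Big)\le\chi(s_0)+\omega(s_0)\frac{s_0}2\le\beta(s_0)\le\beta(s).$$

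Let $a_*:=\lim_{s\uparrow\pi}a(s)$, which may be infinite. Integrating (16) by parts,
$$\pi I\le e^{-a_*}N(\pi)+\int_0^\pi e^{-a}\,a'\,(N+L)\,ds.$$
Apply $N+L\le\beta$ and (18), and substitute $y=a(s)$. The integral is at most the part of the right side of (13) over $[0,a_*]$. The boundary term is at most the part over $[a_*,\infty)$. This proves (13). ∎
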